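# Rigidity of Diffusion Factor Models: Nonlinear Bottlenecks Represent Only Linear Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diffusion factor models represent the score of high-dimensional returns by a linear encoder and decoder, a narrow bottleneck, and a linear skip connection. We ask which further distributions become representable when the encoder and decoder are nonlinear, and prove that there are none. For an arbitrary data distribution, the least bottleneck width that represents the score equals the number $K$ of *linear* factors at every time outside a discrete set. This holds for all continuous encoders and all decoders. Exceptional times do occur, and we determine how much they can save. Width $k$ at one time forces $K\le k+\lfloor k^2/8\rfloor$, and a Gaussian mixture built from softmax attention attains this bound for every $k$. Widths $k$ and $k'$ at two times force $K\le k+k'$, which is asymptotically sharp. As a consequence, a $\gamma$-Lipschitz network of width $k<K$ has score error at least of order $\gamma^{-k}$. The proofs rest on splitting theorems for log-densities with degenerate Hessian that need no convexity.

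## 1 Introduction

Statistical guarantees for diffusion models in high dimension often start from a low-dimensional representation of the score. Chen, Xu, Xu, and Zhang (2025) obtain one for returns $R=\beta F+\varepsilon$ with $k$ factors and heterogeneous Gaussian residuals. After a linear skip term is removed, the score passes through $k$ linear features that vary with time. Their network and their error bounds are built on this fact.

Their experiments use nonlinear encoders and decoders, and their Appendix D treats the difference as secondary. It is not evident that it is. Nonlinear autoencoders compress curved data far better than linear ones, so one might expect a nonlinear bottleneck of width $k$ to accommodate $k$ nonlinear factors. This leads to the question of this paper.

> *If the encoder and decoder of a diffusion factor model may be arbitrary nonlinear maps, which distributions have a score that fits through a bottleneck of width $k$?*

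### 1.1 Our Work and Contributions

We answer the question with no assumption on the data distribution. Let $k_t$ be the least nonlinear width at time $t$, and let $K$ be the number of linear factors. Both are defined in Section 2.

First, $k_t=K$ outside a discrete set of times (Theorem 1). A network of width $k$ that is exact on any time interval therefore forces a linear model with at most $k$ factors. This is a converse to the score decomposition of Chen et al. (2025).

Second, the conclusion can fail at a single time, and we find the exact extent of the failure: $K\le k_t+\lfloor k_t^2/8\rfloor$, with equality possible at every width (Theorem 2).

Third, a second noise level reduces the gap from quadratic to linear: $K\le k_t+k_{t'}$ (Theorem 3).

Finally, we draw two consequences for network design. The width $K$ remains necessary for approximation by networks with bounded Lipschitz constant (Corollary 1). The time-varying encoder is necessary too: a fixed encoder, even a nonlinear one, can need width $d$ for a one-factor model (Corollary 2).

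### 1.2 Related Literature

**Score Networks with Bottlenecks.** Chen et al. (2023, 2025) show that linear structure is sufficient for a narrow score network. The corresponding densities are Gaussians times functions of a projection, as in Blanchard et al. (2006).

Several recent papers study the limits of bottlenecks. Kang et al. (2026) derive error floors for linear encoders and for affine output layers. George and Macris (2026) analyze random-feature scores with a low-rank output layer. Levine and Weiss (2026) observe that a bottleneck denoiser without a skip connection generates samples of low dimension. Endo and Kobayashi (2027, Corollary 4) bound the width of a nonlinear noise predictor through the rank of its Jacobian, and note that their bound places no such requirement on clean-data prediction. We also start from the Jacobian rank, and we determine the width exactly with both maps nonlinear.

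**Functions with Degenerate Hessian.** Suppose a function on $\mathbb R^d$ has Hessian of rank at most $k$. Up to an affine term, does it depend on only $k$ linear coordinates? It does if $k=1$ (Hartman and Nirenberg 1959) or if it is convex (Sacksteder 1960). The constant rank theorems of Caffarelli and Friedman (1985) and Bian and Guan (2009) also assume convexity. Without convexity the answer has been known to be negative since Gordan and Noether (1876). For example, $\sum_{i=1}^n x_iy^i$ has Hessian rank two and needs $n+1$ coordinates.

Our Hessians can be indefinite. To our knowledge, no bound on the number of coordinates was known in our setting for $k\ge2$. The classical tools we use are credited where they appear.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm and $\phi(\cdot;\mu,\Sigma)$ for the density of $N(\mu,\Sigma)$. For smooth $u:\mathbb R^d\to\mathbb R$, set
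$$\operatorname{rk}(u)=\max_z\operatorname{rank}\nabla^2u(z),\qquad \mathcal W(u)=\{v:\partial_vu\text{ is constant}\}.$$
A point is *regular* if the Hessian there has rank $\operatorname{rk}(u)$. A set of times is *discrete* if it has no accumulation point in $(0,\infty)$.

## 2 Problem Set-up for Nonlinear Bottlenecks

### 2.1 Score Networks

Let $R_0\sim P$, where $P$ is any probability law on $\mathbb R^d$. The forward process satisfies $R_t\mid R_0\sim N(\alpha_tR_0,h_tI)$ with $\alpha_t=e^{-t/2}$ and $h_t=1-\alpha_t^2$. Let $p_t$ be the density of $R_t$ for $t>0$. Fix a matrix $C\succeq0$ and put $\Lambda_t=h_tI+\alpha_t^2C$.

The network of Chen et al. (2025), in which $C$ is diagonal, is
$$s(r,t)=\alpha_t\Lambda_t^{-1}V\,g(V^\top\Lambda_t^{-1}r,t)-\Lambda_t^{-1}r,\qquad V\in\mathbb R^{d\times k}.\tag{1}$$
We keep its skip connection and remove the other restrictions. A *network of width $k$* is
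$$s(r,t)=\mathrm{Dec}_t(\mathrm{Enc}_t(r))-\Lambda_t^{-1}r,\tag{2}$$
where $\mathrm{Enc}_t:\mathbb R^d\to\mathbb R^k$ is continuous and $\mathrm{Dec}_t:\mathbb R^k\to\mathbb R^d$ is arbitrary. The choice $C=0$ gives clean-data prediction, and $C=\sigma_{\rm data}^2I$ gives the preconditioning of Karras et al. (2022).

The bottleneck has to carry the *residual score*
$$\rho_t(r)=\nabla\log p_t(r)+\Lambda_t^{-1}r.$$
The *nonlinear width* $k_t$ is the least $k$ for which $\rho_t=\mathrm{Dec}_t\circ\mathrm{Enc}_t$ is possible.

### 2.2 Number of Linear Factors

The *factor number* $K=K(P,C)$ is the least integer for which
$$R_0\overset{d}{=}\mu+\beta F+\varepsilon,\qquad \varepsilon\sim N(0,\,C-\beta\Gamma\beta^\top).\tag{3}$$
Here $\beta\in\mathbb R^{d\times K}$ has orthonormal columns, $F$ is any random vector independent of $\varepsilon$, and $\Gamma\succeq0$.

The model of Chen et al. (2025) has $\mu=0$ and $\Gamma=0$. The matrix $\Gamma$ lets residual variance along $\beta$ be counted as part of $F$. Lemma 1 shows that (1), with an intercept, already represents every model (3).

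## 3 Score Geometry under a Bottleneck

### 3.1 The Score Potential

Define the potential $u_t$ by
$$p_t(r)=\phi(r;0,\Lambda_t)\exp u_t(\alpha_t\Lambda_t^{-1}r),\quad\text{so that}\quad\rho_t(r)=\alpha_t\Lambda_t^{-1}\nabla u_t(\alpha_t\Lambda_t^{-1}r).\tag{4}$$
Call a function $u$ *admissible* if
$$u(z)=\log\int e^{z\cdot y}\,\nu(dy)-\tfrac12z^\top Qz,\tag{5}$$
where $Q$ is symmetric and $\nu$ is a nonzero positive measure with $\int e^{c|y|^2}\nu(dy)<\infty$ for some $c>0$.

**Lemma 1.** *For every $P$ and $C$, the following hold.*

*(i) The space $\mathcal W=\mathcal W(u_t)$ does not depend on $t$ and has codimension $K$. Model (3) holds with $\beta$ an orthonormal basis of $\mathcal W^\perp$, and for some smooth $g$,*
$$\rho_t(r)=\alpha_t\Lambda_t^{-1}\big(\mu+\beta\,g(\beta^\top\Lambda_t^{-1}r,t)\big).\tag{6}$$

*(ii) $\operatorname{rk}(u_t)\le k_t\le K$.*

*(iii) Each $u_t$ is admissible, and $u_t(z)$ is real analytic in $(z,t)$. With $A_t=(C+(e^t-1)I)^{-1}$ and $t<t'$,*
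$$e^{u_{t'}}=e^{u_t}*\phi(\cdot;0,A_t-A_{t'}).\tag{7}$$

The task is thus to compare $\operatorname{rk}(u_t)$ with the codimension of $\mathcal W$. When $\Gamma=0$ in (3), $u_t$ is convex and the comparison is easy. A converse cannot assume this, because a learned skip connection may overstate the variance in some directions.

### 3.2 The Hessian along a Leaf

**Lemma 2.** *Let $u$ be admissible and $z_0$ regular. Put $H=\nabla^2u(z_0)$, $\mathcal N=\ker H$ and $\mathcal V=\mathcal N^\perp$. There is a linear map $v\mapsto S_v$ from $\mathcal N$ to operators on $\mathcal V$, extended by zero on $\mathcal N$, such that for all $v\in\mathcal N$,*
$$\nabla u(z_0+v)=\nabla u(z_0),\qquad\nabla^2u(z_0+v)=H+HS_v+HS_v^2.\tag{8}$$
*Each $S=S_v$ satisfies*
$$HS=S^\top H,\qquad S^3=0,\qquad HS^2\succeq0,\qquad\operatorname{rank}S=2\operatorname{rank}S^2.\tag{9}$$

**Lemma 3.** *Every admissible $u$ has a regular point at which the kernel of $v\mapsto S_v$ is exactly $\mathcal W(u)$.*

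We call such a point *good*. The proofs of Lemmas 1–3 are in Appendix A.

**Motivation and Insights.** The gradient is constant on the *leaf* $z_0+\mathcal N$, and $S_v$ measures how neighboring leaves turn. Flat leaves, and a rational formula for the Hessian along them, are classical (Chern and Lashof 1957; Ferus 1970). The rest comes from Gaussian smoothing. Since $e^u$ is entire, the rational formula has no complex poles and must be a polynomial. Gaussian tails limit its degree to two. Lemma 3 says that leaves that do not turn to first order do not turn at all. Its proof is in the spirit of Marcinkiewicz's (1939) theorem on polynomial cumulant generating functions.

## 4 Theory of Score Representation

### 4.1 An Interval of Noise Levels

**Theorem 1.** *For every $P$ and $C$, we have $\operatorname{rk}(u_t)=k_t=K$ for all $t$ outside a discrete set. In particular, for any time interval $\mathcal I$ of positive length, the following are equivalent:*

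1. *A network (2) of width $k$ equals $\nabla\log p_t$ for all $t\in\mathcal I$.*
2. *$P$ is a linear factor model (3) with at most $k$ factors.*

*In that case the linear network (6) represents the score at every $t>0$.*

**Proof Sketch.** Take a time at which $\operatorname{rk}(u_t)$ is largest. The heat equation and (8) show that the curvature in a leaf direction $v$ grows at a strictly positive rate unless $S_v=0$. A positive rate would raise the rank, so Lemma 3 places $v$ in $\mathcal W$. The full proof is in Appendix B.1.

### 4.2 One Noise Level

**Theorem 2.** *For every $P$, $C$ and $t>0$,*
$$K\le k_t+\lfloor k_t^2/8\rfloor.\tag{10}$$
*Conversely, for every $k\ge1$ and $t>0$, there is a finite mixture $P$ of nondegenerate Gaussians such that, with $C=I$, we have $k_t=k$ and $K=k+\lfloor k^2/8\rfloor$.*

**Example 1 (Attention mixtures).** Let $k=2a+m$ and $d=k+am$. Write $r=(x,y,b,X)\in\mathbb R^a\times\mathbb R^a\times\mathbb R^m\times\mathbb R^{m\times a}$. For small $\delta>0$, there is a Gaussian mixture $P$ whose density at the given time $t$ is
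$$p_t(r)\propto e^{-|r|^2/2+\delta\,x\cdot y}\Big(1+\sum_{j=1}^me^{b_j+\delta(Xy)_j}\Big).\tag{11}$$
Let $\pi_j(r)$ be the $j$-th summand divided by the whole bracket. With $C=I$,
$$\rho_t(r)=\big(\delta y,\ \delta(x+X^\top\pi),\ \pi,\ \delta\,\pi y^\top\big).\tag{12}$$
The code $(y,\,x+X^\top\pi,\,\pi)\in\mathbb R^k$ determines $\rho_t$, although $K=d$. The encoder is a residual attention layer with query $y$ and keys $X$, and the logarithm of the bracket is an energy of the type studied by Ramsauer et al. (2021).

**Discussion on the Bound.** For widths one and two, a single noise level already forces $K=k_t$. The first gap occurs at width three, for a mixture of two Gaussians in $\mathbb R^4$. At width 16 the bottleneck can carry 48 factors, and no more, whatever the ambient dimension.

**Proof Sketch.** By Lemma 3, $K-\operatorname{rk}(u_t)$ is the dimension of a linear space of operators satisfying (9). For self-adjoint operators on a $k$-dimensional indefinite space, nilpotency alone gives the bound $\lfloor k^2/4\rfloor$ (de Seguins Pazzis 2018). Lemma B.1 shows that the conditions (9) give $\lfloor k^2/8\rfloor$. See Appendix B.2.

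### 4.3 Two Noise Levels

**Theorem 3.** *For every $P$, $C$ and $0<t<t'$,*
$$K\le k_t+k_{t'}.$$
*For any such pair of times, there are Gaussian mixtures with $K$ arbitrarily large and $k_t+k_{t'}\le K+4\sqrt K$.*

**Proof Sketch.** At distance $s$ along a turning leaf, $u_t$ has curvature of order $s^2$. Any further smoothing converts this into quadratic growth of the potential itself. The same direction therefore cannot lie in a leaf at a later time. See Appendix B.3.

## 5 Consequences for Score Approximation

A trained network only approximates the score, and it also learns $C$. The first corollary covers both points. Proofs are in Appendix C.

**Corollary 1.** *Let $\mathcal C$ be a compact set of positive semidefinite matrices, and let $0<t_0<T$. Suppose $K(P,C)>k$ for all $C\in\mathcal C$. There is a constant $c=c(P,\mathcal C,k,t_0,T)>0$ with the following property. Every measurable network (2) of width $k$, with $C\in\mathcal C$ and with each $\mathrm{Dec}_t\circ\mathrm{Enc}_t$ being $\gamma$-Lipschitz, satisfies*
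$$\int_{t_0}^T\mathbb E\,|s(R_t,t)-\nabla\log p_t(R_t)|^2\,dt\ \ge\ c\,(1+\gamma)^{-k}.$$

Theorem 1 of Chen et al. (2025) approximates the score of a factor model to any accuracy, with a Lipschitz constant independent of the accuracy. By Corollary 1, such a guarantee is possible only for the models (3), even with nonlinear encoders and decoders.

**Example 2 (One nonlinear factor).** Consider noisy put payoffs $R_{0,i}=(a_i-F)_++\varepsilon_i$, $1\le i\le d$. Assume that the strikes $a_i>0$ are distinct, that $F$ has support $[0,\infty)$, and that $\varepsilon$ is Gaussian and independent of $F$.

If $K<d$, then $v\cdot R_0$ is Gaussian for some $v\ne0$. Cramér's theorem says that independent summands of a Gaussian are Gaussian. The bounded variable $\sum_iv_i(a_i-F)_+$ is then constant, which forces $v=0$. So $K=d$ for every $C$: a single nonlinear factor requires full width.

**Corollary 2.** *Suppose the encoder in (2) may not depend on $t$. The least width that represents the score on a time interval of positive length is*
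$$\operatorname{rank}\,[\,\beta,\ C\beta,\ \dots,\ C^{d-1}\beta\,],$$
*with $\beta$ as in Lemma 1.*

**Discussion on Network Architecture.** For homogeneous residuals this rank is $K$. For one factor with nonzero loadings and distinct residual variances, it is $d$. Nonlinearity therefore cannot replace the time-varying projection of Chen et al. (2025).

## 6 Conclusion and Future Work

Over any interval of noise levels, a nonlinear bottleneck with the skip connection of a diffusion factor model represents exactly the linear factor models. At one noise level it can carry $\lfloor k^2/8\rfloor$ additional factors, and no more.

Our results concern the score, and give no lower bound on the error of the generated distribution. The constant in Corollary 1 depends on $P$ and may be small. Architectures with nonlinear paths around the bottleneck, such as the inner connections of a U-Net, lie outside (2).

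One natural question remains open. Theorem 3 can be written as $(K-k_t)+(K-k_{t'})\le K$. We conjecture that $\sum_{t>0}(K-k_t)\le K$. This would imply that exactness at any $k+2$ noise levels forces $K\le k$.

## References

Bian, B., and P. Guan, 2009, A microscopic convexity principle for nonlinear partial differential equations, *Inventiones Mathematicae* 177, 307–335.

Blanchard, G., M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. Müller, 2006, In search of non-Gaussian components of a high-dimensional distribution, *Journal of Machine Learning Research* 7, 247–282.

Caffarelli, L., and A. Friedman, 1985, Convexity of solutions of semilinear elliptic equations, *Duke Mathematical Journal* 52, 431–456.

Chen, M., K. Huang, T. Zhao, and M. Wang, 2023, Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data, *International Conference on Machine Learning*, 4672–4712.

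Chen, M., R. Xu, Y. Xu, and R. Zhang, 2025, Diffusion factor models: Generating high-dimensional returns with factor structure, arXiv:2504.06566.

Chern, S.-S., and R. Lashof, 1957, On the total curvature of immersed manifolds, *American Journal of Mathematics* 79, 306–318.

de Seguins Pazzis, C., 2018, The structured Gerstenhaber problem (I), arXiv:1804.07938.

DeVore, R., R. Howard, and C. Micchelli, 1989, Optimal nonlinear approximation, *Manuscripta Mathematica* 63, 469–478.

Endo, Y., and M. Kobayashi, 2027, How much must a diffusion network amplify its input? Bounds and measurements for noise and clean-data prediction, arXiv:2612.41725.

Ferus, D., 1970, Totally geodesic foliations, *Mathematische Annalen* 188, 313–316.

Flanders, H., 1962, On spaces of linear transformations with bounded rank, *Journal of the London Mathematical Society* 37, 10–16.

George, A. J., and N. Macris, 2026, Denoising score matching in diffusion models: The effect of rank constraints on generalization, arXiv:2610.20850.

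Gordan, P., and M. Noether, 1876, Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet, *Mathematische Annalen* 10, 547–568.

Hartman, P., and L. Nirenberg, 1959, On spherical image maps whose Jacobians do not change sign, *American Journal of Mathematics* 81, 901–920.

Kang, G., P. Liu, B. Qian, and X. Cheng, 2026, The noise-transmission burden of diffusion network: Why image prediction can outperform noise prediction, arXiv:2610.34834.

Karras, T., M. Aittala, T. Aila, and S. Laine, 2022, Elucidating the design space of diffusion-based generative models, *Advances in Neural Information Processing Systems* 35.

Levine, I., and Y. Weiss, 2026, Diffusion models, denoiser architecture and creativity, arXiv:2605.16415.

Marcinkiewicz, J., 1939, Sur une propriété de la loi de Gauss, *Mathematische Zeitschrift* 44, 612–618.

Mathes, B., M. Omladič, and H. Radjavi, 1991, Linear spaces of nilpotent matrices, *Linear Algebra and its Applications* 149, 215–225.

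Ramsauer, H., et al., 2021, Hopfield networks is all you need, *International Conference on Learning Representations*.

Rudin, W., 1995, Injective polynomial maps are automorphisms, *American Mathematical Monthly* 102, 540–543.

Sacksteder, R., 1960, On hypersurfaces with no negative sectional curvatures, *American Journal of Mathematics* 82, 609–630.

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

**Part (i).** Let $\widehat P$ be the characteristic function of $P$, and put $\chi(\xi)=\widehat P(\xi)e^{\xi^\top C\xi/2}$. Then $\widehat p_t(\xi)=\chi(\alpha_t\xi)e^{-\xi^\top\Lambda_t\xi/2}$. By (4), $\partial_vu_t\equiv b$ is equivalent to
$$(\Lambda_tv)\cdot\nabla p_t+(v\cdot r-\alpha_tb)\,p_t=0.$$
After a Fourier transform, this reads $\partial_v\widehat p_t+(v^\top\Lambda_t\xi)\widehat p_t=i\alpha_tb\,\widehat p_t$ in the sense of distributions. That is, $\partial_v\chi=ib\chi$, a condition free of $t$.

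So $\mathcal W$ does not depend on $t$, and $b=\mu\cdot v$ on $\mathcal W$ for a fixed $\mu$. Let $\beta$ be an orthonormal basis of $\mathcal W^\perp$. Then $u_t(z)-\mu\cdot z$ is a function of $\beta^\top z$, which gives (6). Also,
$$\chi(\xi)=e^{i\mu\cdot\xi}\chi_0(\beta^\top\xi)\tag{A.1}$$
for some $\chi_0$. Conversely, every representation (3) yields an identity (A.1) with its own $\beta$, so that $\ker\beta^\top\subset\mathcal W$. Hence $K\ge\operatorname{codim}\mathcal W$.

It remains to derive (3) from (A.1). Rotate so that $\beta=(I,0)^\top$. Set $\Gamma=C_{11}-C_{12}C_{22}^+C_{21}$, where $^+$ denotes the pseudoinverse, and $\Psi=C-\beta\Gamma\beta^\top$. Both matrices are positive semidefinite, and
$$\widehat P(\xi)=e^{i\mu\cdot\xi-\xi^\top\Psi\xi/2}f(\beta^\top\xi),\qquad f(\omega)=\chi_0(\omega)e^{-\omega^\top\Gamma\omega/2}.$$
The vector $\xi_\omega=(\omega,-C_{22}^+C_{21}\omega)$ satisfies $\Psi\xi_\omega=0$. Thus $f(\omega)=e^{-i\mu\cdot\xi_\omega}\widehat P(\xi_\omega)$ is a characteristic function, and (3) follows.

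**Part (ii).** The upper bound follows from (6). If the Jacobian of $\rho_t$ has rank $j$ at some point, then $\rho_t$ is injective on a small $j$-dimensional disc, and so is $\mathrm{Enc}_t$. By the Borsuk–Ulam theorem, a continuous map from the sphere $S^{j-1}$ to $\mathbb R^{j-1}$ identifies two antipodal points. Hence $k_t\ge j$. This argument goes back to DeVore, Howard, and Micchelli (1989).

**Part (iii).** Analyticity follows from that of the Gaussian kernel. Expanding the square in the kernel gives (5), with $\nu$ a multiple of the image of $e^{-\alpha_t^2|x|^2/(2h_t)}P(dx)$ under $x\mapsto\Lambda_tx/h_t$.

For (7), start the forward process from $N(0,C)$ and put $Z_t=\alpha_t\Lambda_t^{-1}R_t$. The likelihood ratio of $p_t$ to the law of this process is $e^{u_t(Z_t)}$. By Bayes' formula, $e^{u_{t'}(Z_{t'})}=\mathbb E[e^{u_t(Z_t)}\mid Z_{t'}]$. Direct calculation gives $\operatorname{Cov}(Z_t)=A_t$ and $\operatorname{Cov}(Z_t,Z_{t'})=A_{t'}$. So $Z_t-Z_{t'}$ is $N(0,A_t-A_{t'})$ and independent of $Z_{t'}$. ∎

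### A.2 Properties of Admissible Functions

Let $u$ be admissible. Then $e^u$ extends to an entire function on $\mathbb C^d$. Translating $u$ or adding an affine function preserves admissibility.

Let $\nu_z$ be the probability measure proportional to $e^{z\cdot y}\nu(dy)$. There are $b,c>0$ such that
$$\nu_z(|y|>\lambda)\le e^{-c\lambda^2}\qquad\text{for all }\lambda\ge b(1+|z|).\tag{A.2}$$
Indeed, choose $c$ with $\int e^{4c|y|^2}d\nu<\infty$. For $|y|>\lambda\ge|z|/c$ we have $e^{z\cdot y}\le e^{4c|y|^2-3c\lambda^2}$. The normalizing constant is at least $c_0e^{-c_1|z|}$, as one sees by restricting to a ball of positive mass. Taking $b$ large gives (A.2).

The covariance of $\nu_z$ is $\nabla^2u(z)+Q$, and its third cumulant is $\nabla^3u(z)$. Therefore
$$\nabla^2u\succeq-Q,\qquad\|\nabla^ju(z)\|=O\big((1+|z|)^j\big)\quad(j=2,3).\tag{A.3}$$

### A.3 Proof of Lemma 2

Normalize so that $z_0=0$, $u(0)=0$ and $\nabla u(0)=0$. Write $z=y+v$ with $y\in\mathcal V$ and $v\in\mathcal N$. The inverse $H^{-1}$ is taken on $\mathcal V$.

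**Step 1: Partial Legendre Transform.** Put $p=\nabla_yu$. Then $(p,v)$ is an analytic coordinate system near $0$, in which the gradient map is $(p,v)\mapsto(p,\nabla_vu)$. Its rank is at most $\dim\mathcal V$, so $\nabla_vu=\theta(p)$ depends on $p$ alone. We have $\theta(0)=0$, and $D\theta(0)=0$ because $H$ has range $\mathcal V$.

Set $\theta_v=v\cdot\theta$. As a function of $(p,v)$, the quantity $p\cdot y-u$ has gradient $(y,-\theta(p))$. So it equals $L(p)-\theta_v(p)$ for an analytic $L$, and $y=\nabla L(p)-\nabla\theta_v(p)$. In particular, $\nabla L(0)=0$ and $\nabla^2L(0)=H^{-1}$. Thus
$$\nabla u\big(\nabla L(p)-\nabla\theta_v(p)+v\big)=p+\theta(p).\tag{A.4}$$
For fixed small $p$, both sides are analytic in $v$ on all of $\mathcal N$. Hence (A.4) holds for **every** $v\in\mathcal N$.

At $p=0$ we get $\nabla u(v)=0$. It follows that $u(v)=0$ and that $\nabla^2u(v)$ vanishes on $\mathcal N$. Define $S_v=\nabla^2\theta_v(0)H$, so that $HS_v$ is symmetric. Differentiating (A.4) at $p=0$ gives
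$$\nabla^2u(sv)\,(I-sS_v)=H\quad\text{on }\mathcal V,\qquad s\in\mathbb R.\tag{A.5}$$

**Step 2: Nilpotency.** Since $u$ and $\nabla u$ vanish at $sv$, we have $\nabla^2u(sv)=(\nabla^2e^u)(sv)$. The right side is entire in $s$, so (A.5) extends to all complex $s$. Thus $I-sS_v$ is always invertible, and $S_v$ is nilpotent. Now $\nabla^2u(sv)=\sum_js^jHS_v^j$, and (A.3) forces $S_v^3=0$. This proves (8).

**Step 3: Positivity.** Write $S=S_v$. By (A.3), the polynomial $s\mapsto x^\top(H+sHS+s^2HS^2)x$ is bounded below for each $x$. Hence $HS^2\succeq0$, and the symmetric form $HS$ vanishes on $\ker S^2$.

Within $\mathcal V$, the operator $S$ therefore maps $\ker S^2$ into its $H$-orthogonal complement, which is $\operatorname{range}S^2$. The reverse inclusion $\operatorname{range}S^2\subset S(\ker S^2)$ follows from $S^3=0$. So
$$\operatorname{rank}S-\operatorname{rank}S^2=\dim S(\ker S^2)=\operatorname{rank}S^2.\qquad∎$$

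### A.4 Proof of Lemma 3

Keep the normalization of Appendix A.3, at an arbitrary regular point. Suppose $v\in\mathcal N$ and $S_v=0$. Then $\theta_v(p)=\eta(p)+O(|p|^4)$ for a cubic form $\eta$. We first show that $\eta=0$.

**Step 1: A Scaling Limit along the Leaf.** For $s\ge1$, let $\xi_s$ be the $\mathcal V$-component of $Y-\mathbb EY$, where $Y\sim\nu_{sv}$. Put $M_s(w)=\mathbb E\,e^{w\cdot\xi_s/s}$ for $w$ in the complexification $\mathcal V_{\mathbb C}$. Since $u$ and $\nabla u$ vanish at $sv$, for $w\in\mathcal V$ we have
$$\psi_s(w):=s^2u(sv+w/s)=s^2\log M_s(w)-\tfrac12w^\top Qw.$$

By (8), $\sigma^2=\mathbb E|\xi_s|^2$ does not depend on $s$. By (A.2), there are constants $b',c'>0$ with $\mathbb P(|\xi_s|>\lambda)\le e^{-c'\lambda^2}$ for $\lambda\ge b's$. Splitting at $|\xi_s|=b's$ gives
$$\|s^2\nabla^2M_s(w)\|\le\mathbb E\big[|\xi_s|^2e^{|\operatorname{Re}w||\xi_s|/s}\big]\le\sigma^2e^{b'|\operatorname{Re}w|}+o(1)\tag{A.6}$$
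as $s\to\infty$, locally uniformly on $\mathcal V_{\mathbb C}$.

Also $M_s(0)=1$ and $\nabla M_s(0)=0$. So the entire functions $s^2(M_s-1)$ are locally bounded, and by Montel's theorem they converge along a sequence $s\to\infty$. The functions $s^2\log M_s$ have the same limit. Along this sequence, $\psi_s$ converges locally uniformly, with its derivatives, to an entire function $\psi$. By (A.6), $\nabla^2\psi$ is bounded on $i\mathcal V$.

**Step 2: The Limit Is Quadratic.** Fix $q\in\mathcal V$. For large $s$, apply (A.4) with $p=q/s$ and with $sv$ in place of $v$:
$$\nabla\psi_s\big(s\nabla L(q/s)-s^2\nabla\theta_v(q/s)\big)=q.$$
In the limit,
$$\nabla\psi(\Phi(q))=q,\qquad\Phi(q)=H^{-1}q-\nabla\eta(q).$$
This identity extends to $\mathcal V_{\mathbb C}$, so $\Phi$ is injective there.

Every injective polynomial map $\mathbb C^n\to\mathbb C^n$ is bijective and has a polynomial inverse (see Rudin 1995). Hence $\nabla\psi=\Phi^{-1}$ is a polynomial map. Its derivative is bounded on $i\mathcal V$ and is therefore constant. So $\Phi$ is linear and $\eta=0$.

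It follows that $\partial_vu=\theta_v(\nabla_yu)=O(|z|^4)$ near $0$, so $\nabla^3\partial_vu(0)=0$.

**Step 3: The Kernel Is Constant.** For regular $z$, let
$$\mathcal N_0(z)=\{v:\ \nabla\partial_vu(z)=0,\ \nabla^2\partial_vu(z)=0\}.$$
By (8), this is the kernel of $v\mapsto S_v$ at $z$. By Step 2, its elements also satisfy $\nabla^3\partial_vu(z)=0$.

Choose a ball of regular points on which $\dim\mathcal N_0$ takes its minimal value. There $\mathcal N_0$ is a smooth vector bundle. Let $v(z)$ be a smooth section, let $e$ be any direction, and write $[\cdot]$ for contraction. Differentiating $\nabla^ju[v]=0$ gives
$$\nabla^ju[\partial_ev]=-\nabla^{j+1}u[v,e]=0,\qquad j=2,3.$$
So $\partial_ev\in\mathcal N_0$. A subbundle closed under differentiation is constant on the ball.

For $v$ in this constant subspace, $\nabla\partial_vu$ vanishes on the ball, and hence everywhere by analyticity. Thus $\mathcal N_0\subset\mathcal W(u)$ on the ball. The reverse inclusion is immediate. ∎

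## B Omitted Proofs in Section 4

We use the following standard fact twice (compare Flanders 1962). If $M(s)$ is a smooth family of matrices with $\operatorname{rank}M(s)\le\operatorname{rank}M(0)$, then
$$M'(0)\ker M(0)\subset\operatorname{range}M(0).\tag{B.1}$$
Indeed, take bases with $M(0)=\operatorname{diag}(I,0)$. The Schur complement vanishes, so $M_{22}=M_{21}M_{11}^{-1}M_{12}=O(s^2)$.

### B.1 Proof of Theorem 1

Let $G_t=-\dot A_t=e^tA_t^2\succ0$. By (7),
$$\partial_tu_t=\tfrac12\operatorname{tr}\big[G_t(\nabla^2u_t+\nabla u_t\nabla u_t^\top)\big].\tag{B.2}$$
Choose $t_*$ maximizing $\operatorname{rk}(u_t)$ over all $t>0$. Let $z_0$ be a good point of $u_{t_*}$, and let $v\in\mathcal N$.

Evaluate (B.2) at $(z_0+sv,t_*)$, substitute (8), and differentiate twice in $s$. This gives
$$v^\top\,\partial_t\nabla^2u_t(z_0)\big|_{t=t_*}\,v=\operatorname{tr}(G_{t_*}HS_v^2).$$
The left side is zero by (B.1), applied to $t\mapsto\nabla^2u_t(z_0)$. Since $G_{t_*}\succ0$ and $HS_v^2\succeq0$, we get $S_v^2=0$. Then $S_v=0$ by (9), and $v\in\mathcal W$ by Lemma 3. So $\mathcal N=\mathcal W$ and $\operatorname{rk}(u_{t_*})=K$.

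Some $K\times K$ minor of $\nabla^2u_t(z_0)$ is thus a nonzero analytic function of $t$. Outside its discrete zero set, Lemma 1(ii) gives $\operatorname{rk}(u_t)=k_t=K$. The equivalence follows from this and (6). ∎

### B.2 Proof of Theorem 2

**Step 1: Upper Bound.** Let $k=\operatorname{rk}(u_t)\le k_t$. At a good point, the space $\{S_v:v\in\mathcal N\}$ has dimension $\dim\mathcal N-\dim\mathcal W=K-k$. Lemma B.1 below bounds this by $\lfloor k^2/8\rfloor$, and (10) follows.

**Step 2: Sharpness.** Let $a$ be an integer nearest to $k/4$, and let $m=k-2a$. Then
$$am=\frac{k^2-(k-4a)^2}{8}=\lfloor k^2/8\rfloor.$$
Each of the $m+1$ terms of (11) is a multiple of a Gaussian density $\phi(\cdot;\mu_j,\Sigma_j)$ with $\Sigma_j=I+O(\delta)$. For small $\delta$ we have $\Sigma_j\succ h_tI$. Let $P$ be the mixture of the laws $N(\mu_j/\alpha_t,(\Sigma_j-h_tI)/\alpha_t^2)$ with the same weights. Its density at time $t$ is (11).

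With $C=I$ we have $\Lambda_t=I$, and differentiation gives (12). Hence $k_t\le k$.

The code $(y,w,\pi)$, with $w=x+X^\top\pi$, fills an open subset of $\mathbb R^k$. The monomials $1,y_i,w_i,\pi_j,\pi_jy_i$ are linearly independent on that set. So no nontrivial combination of the coordinates of $\rho_t$ is constant. This means $\mathcal W=0$ and $K=d=k+\lfloor k^2/8\rfloor$. Finally, (10) forces $k_t=k$. ∎

### B.3 Proof of Theorem 3

Let $z_0$ be a good point of $u=u_t$, with Hessian kernel $\mathcal N$. Let $z_0'$ be a regular point of $u_{t'}$, with Hessian kernel $\mathcal N'$. It suffices to show that $\mathcal N\cap\mathcal N'\subset\mathcal W$, since then
$$d-K\ge\dim(\mathcal N\cap\mathcal N')\ge d-k_t-k_{t'}.$$
Suppose that $v\in\mathcal N\cap\mathcal N'$ and $v\notin\mathcal W$. Below, $s\to+\infty$ and the $c_i$ are positive constants.

**Step 1: A Large Gradient near the Leaf.** By Lemma 3 and (9), $HS_v^2$ is nonzero and positive semidefinite. By (8), there is a unit vector $e$ with $\partial_e^2u(z_0+sv)\ge2c_1s^2$.

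Third derivatives are $O(s^3)$ near this point by (A.3). So for small $c_2$, we have $\partial_e^2u\ge c_1s^2$ on the segment from $z_0+sv$ to
$$z_s=z_0+sv+(c_2/s)e.$$
The gradient is constant on the leaf. Integrating along the segment therefore gives
$$|\nabla u(z_s)|\ge c_3s,\qquad u(z_s)\ge-O(s).$$

**Step 2: Growth at the Later Time.** By (A.3),
$$u(z_s+w)\ge u(z_s)+\nabla u(z_s)\cdot w-\tfrac12\|Q\||w|^2\qquad\text{for all }w.$$
The vector $z_0'+sv-z_s$ is bounded. Hence (7) yields
$$e^{u_{t'}(z_0'+sv)}\ge c_4\,e^{u(z_s)}\int e^{\nabla u(z_s)\cdot w-c_5|w|^2}\,dw\ge e^{c_6s^2-O(s)}.$$
But $v\in\mathcal N'$, so $u_{t'}(z_0'+sv)$ is affine in $s$ by Lemma 2. This is a contradiction.

**Step 3: Sharpness.** Let $j\ge1$ and $D=j+\lfloor j^2/8\rfloor$. Take the product of two width-$j$ extremal laws from Theorem 2, one for time $t$ and one for time $t'$. The residual score splits into two blocks. So $K=2D$, while $k_t,k_{t'}\le D+j$. Finally, $j\le\sqrt{8D}=2\sqrt K$. ∎

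### B.4 Supporting Lemma and Proof

The proof below uses trace orthogonality, a device of Mathes, Omladič, and Radjavi (1991), together with a second orthogonality that comes from $S^3=0$.

**Lemma B.1.** *Let $H$ be an invertible real symmetric $k\times k$ matrix. Let $\mathcal S$ be a linear space of real matrices, each satisfying (9). Then $\dim\mathcal S\le\lfloor k^2/8\rfloor$.*

*Proof.* Write $\langle x,y\rangle=x^\top Hy$. Elements of $\mathcal S$ are self-adjoint for this form. Polarizing $\operatorname{tr}S^2=0$ gives $\operatorname{tr}(ST)=0$ on $\mathcal S$. Polarizing $S^3=0$ shows that the six ordered products of any three elements sum to zero. Fix $J\in\mathcal S$ of maximal rank $2a$. We may assume $a\ge1$.

**Step 1: Normal Form.** The form $\langle J^2x,y\rangle$ is positive semidefinite of rank $a$. Choose $e_1,\dots,e_a$ with $\langle J^2e_i,e_j\rangle=\delta_{ij}$. Make the two successive replacements
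$$e_i\leftarrow e_i-\tfrac12\sum_j\langle Je_i,e_j\rangle Je_j,\qquad e_i\leftarrow e_i-\tfrac12\sum_j\langle e_i,e_j\rangle J^2e_j.$$
They preserve this normalization and achieve $\langle Je_i,e_j\rangle=\langle e_i,e_j\rangle=0$.

Let $V_1,V_2,V_3$ have bases $(e_i)$, $(Je_i)$, $(J^2e_i)$, and identify each with $\mathbb R^a$. Their sum is nondegenerate and $J$-invariant. So is its orthogonal complement $V_0$, which has dimension $k-3a$. Since $J$ has rank $2a$, it vanishes on $V_0$. Thus
$$J(x_1,x_2,x_3,x_0)=(0,x_1,x_2,0),\qquad\langle x,x\rangle=2x_1\cdot x_3+|x_2|^2+\langle x_0,x_0\rangle.$$

For $S\in\mathcal S$, let $S_{ij}:V_j\to V_i$ be its blocks. Let $^*$ denote the adjoint of a map $\mathbb R^a\to V_0$. Self-adjointness says that $S_{22}$ is symmetric and that
$$S_{23}=S_{12}^\top,\quad S_{33}=S_{11}^\top,\quad S_{32}=S_{21}^\top,\quad S_{20}=S_{02}^*,\quad S_{30}=S_{01}^*.$$
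By (B.1), applied to $J+sS$, the operator $S$ maps $V_3\oplus V_0$ into $V_2\oplus V_3$. Hence
$$S_{13}=0,\quad S_{10}=0,\quad S_{03}=0,\quad S_{00}=0.\tag{B.3}$$

**Step 2: A Filtration.** Define
$$\mathcal S_1=\{S\in\mathcal S:S_{12}=0\},\quad\mathcal S_2=\{S\in\mathcal S_1:S_{02}=0\},\quad\mathcal S_3=\{S\in\mathcal S_2:S_{21}=0\}.$$
An element $S\in\mathcal S_2$ is block triangular for the ordering $V_1,\ V_2\oplus V_0,\ V_3$. Its diagonal blocks $S_{11}$, $S_{22}\oplus0$ and $S_{11}^\top$ are therefore nilpotent. As $S_{22}$ is symmetric, it is zero.

The $(3,1)$ block of $J^2S+JSJ+SJ^2=0$ reads $S_{11}+S_{22}+S_{33}=0$. So $S_{11}$ is skew-symmetric and nilpotent, and hence zero. Elements of $\mathcal S_2$ can thus have only the blocks $S_{21},S_{32},S_{01},S_{30},S_{31}$.

If $S\in\mathcal S_3$ and $S_{01}=0$, only $S_{31}$ remains. Then $S^2=0$, and $S=0$ by (9). So $S\mapsto S_{01}$ is injective on $\mathcal S_3$.

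**Step 3: First Orthogonality.** For $S\in\mathcal S$ and $T\in\mathcal S_2$, (B.3) gives
$$0=\operatorname{tr}(ST)=\operatorname{tr}(S_{12}T_{21})+\operatorname{tr}(S_{23}T_{32})=2\operatorname{tr}(S_{12}T_{21}).$$
The trace pairing on $a\times a$ matrices is nondegenerate, so
$$\dim(\mathcal S/\mathcal S_1)+\dim(\mathcal S_2/\mathcal S_3)\le a^2.\tag{B.4}$$

**Step 4: Second Orthogonality.** Let $S\in\mathcal S_1$ and $T\in\mathcal S_3$. Then $JT=TJ=0$, so the six-term identity reduces to $JST+TSJ=0$. Its $(3,1)$ block is
$$S_{02}^*T_{01}+T_{01}^*S_{02}=0.$$
Taking traces gives $\operatorname{tr}(S_{02}^*T_{01})=0$. This pairing is nondegenerate on maps $\mathbb R^a\to V_0$, so
$$\dim(\mathcal S_1/\mathcal S_2)+\dim\mathcal S_3\le a(k-3a).\tag{B.5}$$

Adding (B.4) and (B.5), we obtain $\dim\mathcal S\le a(k-2a)\le k^2/8$. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Corollary 1

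By compactness, it suffices to treat $C$ near a fixed $C_0\in\mathcal C$. Theorem 1 for $C_0$ provides a time $t_1\in(t_0,T)$, a point $r_1$, and a $(k+1)$-dimensional subspace $E$ on which $D\rho_{t_1}(r_1)$ is injective. By continuity, there are $\lambda,\delta>0$ such that
$$|\rho_t(r+e)-\rho_t(r-e)|\ge2\lambda|e|$$
whenever $e\in E$ and $|e|$, $|r-r_1|$, $|t-t_1|$ and $\|C-C_0\|$ are all at most $\delta$.

Fix such $r$, $t$ and $C$, and a radius $\ell\in[\delta/2,\delta]$. By the Borsuk–Ulam theorem, $\mathrm{Enc}_t(r+e)=\mathrm{Enc}_t(r-e)$ for some $e\in E$ with $|e|=\ell$. The score error is then at least $\lambda\delta/2$ at one of these two points.

On the region in question the error is $O(1+\gamma)$-Lipschitz. It therefore stays above $\lambda\delta/4$ on a cap of the sphere whose $k$-dimensional volume is at least $c'(1+\gamma)^{-k}$. Integrate over $\ell$, over $r\in r_1+E^\perp$ with $|r-r_1|\le\delta$, and over $t$. Since $p_t$ is bounded below on this region, the claim follows. ∎

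### C.2 Proof of Corollary 2

Let $\mathcal K$ be the column space of $[\beta,C\beta,\dots,C^{d-1}\beta]$. It contains the columns of every $\Lambda_t^{-1}\beta$. By (6), the projection onto $\mathcal K$ is a valid encoder.

Conversely, use Theorem 1 to choose distinct times $t_1,\dots,t_d$ in the interval with $\operatorname{rk}(u_{t_i})=K$. By analyticity, there is a point $r$ at which every $D\rho_{t_i}(r)$ has rank $K$. By (6), its row space is then the column space of $\Lambda_{t_i}^{-1}\beta$.

Let $\Pi_c$ be the spectral projections of $C$. We have
$$\Lambda_t^{-1}=e^t\sum_c(c+e^t-1)^{-1}\Pi_c.$$
Cauchy matrices have full rank, so the matrices $\Lambda_{t_i}^{-1}$ span all polynomials in $C$. The Jacobian of $(\rho_{t_1},\dots,\rho_{t_d})$ at $r$ therefore has row space $\mathcal K$. This map factors through the encoder. The argument of Lemma 1(ii) now shows that the width is at least $\dim\mathcal K$. ∎
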